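\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\defn#1{\textbf{\textit{\boldmath #1}}}
\DeclareMathOperator{\val}{val}

\title{Non-Blocking Simulation with Arbitrarily Many Robots\\
Has No Universal Gadget: Registers, Counters, and Word Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one robot, a single 2-state gadget simulates every deterministic
input/output gadget. We show that this universality fails when arbitrarily many
anonymous robots share the simulation and any of them may stall. Call a finite
system a non-blocking simulation if every robot appears to cross it atomically
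and can always get out on its own. Our main theorem concerns strongly connected
deterministic input/output gadgets whose state can be read and in which each
state-changing traversal determines the new state, such as registers and
compare-and-swap. If such a gadget has $m\ge2$ states, then every non-blocking
simulation of it contains a gadget with more than $\sqrt m$ states. Hence no
finite set of gadgets is universal. In shared-memory terms, finitely many $w$-bit
words, with any instruction set, cannot give unboundedly many anonymous processes
an obstruction-free atomic $2w$-bit register. The bound improves to the optimal
$m$ for the counter modulo $m$ and, under strong linearizability, for every
strongly connected readable deterministic input/output gadget. Finally, for $n$
named robots and fixed $2\le k<m$, the counter modulo $m$ needs $\Omega(\sqrt n)$
gadgets with $k$ states, and $\Theta(n)$ if reading may not change any state.
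\end{abstract}

\section{Introduction}

A mechanism that works for one robot may jam when a crowd uses it: one robot
stops halfway through, and the others have to wait. This paper shows that, for a
broad family of mechanisms, every design that avoids such jams contains a single
part that is itself large.

We work in the \defn{motion-planning-through-gadgets framework}
\cite{gadgets,gadgets2}, where robots cross finite-state gadgets and change their
states. The main tool of the framework is \defn{simulation}: building one gadget
out of copies of others. For one robot, there are universal gadgets. A door
simulates every gadget \cite{doors}; a 2-state register, known as the
switch/set-up line/set-down line, simulates every deterministic input/output
gadget \cite[Theorem~2.9]{trains}; and many classes closed under simulation have
universal members \cite{gizmos}.

Ani et al.~\cite{many} added spawners, which supply arbitrarily many robots, and
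showed that the symmetric self-closing door can then simulate any Petri net.
Their construction sends one control robot through each rule, so it relies on that
robot continuing to move. They leave open asynchronous motion and 2-player games
with spawners. In those settings, a robot may stand inside a construction for as
long as the scheduler or the opponent likes. So which gadgets can be built from
which others when there are arbitrarily many robots and any of them may stall?

\paragraph{Simulation with arbitrarily many robots.}
In Section~\ref{sec:model}, we ask two things of a simulation. Each robot should
appear to cross the simulated gadget at one instant, and each robot should be able
to get out even if all the others stop. These are \defn{linearizability}
\cite{HW} and a weak form of \defn{obstruction-freedom} \cite{HLM}, standard
conditions for concurrent objects. Without the second condition, a lock could
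admit robots one at a time to a single-robot simulation. The gadgets used as parts
are arbitrary and may be finitely many of any kind. The robots are anonymous, but
they may carry unlimited private memory.

\paragraph{Registers and other transparent gadgets.}
Section~\ref{sec:transparent} contains our main theorem. Let $T$ be a strongly
connected deterministic input/output gadget with $m\ge2$ states. Suppose that $T$
is \defn{readable}, meaning that a robot can learn its state without changing it,
and \defn{transparent}, meaning that each state-changing traversal determines the
new state. If $T$ can be simulated by parts with at most $k$ states, then
\[
  m\le k^2-\tfrac32k+1<k^2 .
\]
Thus there is no universal gadget, and no collection of 2-state gadgets simulates
even a 3-state register. The proof uses parked robots to drive each part
independently of the others (Section~\ref{sec:parking}). We then show that one
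part can influence only $O(k)$ states of $T$, and that in an average tour through
all states of $T$, at most $k$ changes of parts can influence a suitably chosen
state $u$. Yet $u$ must share such a part with each of the other $m-1$ states.

\paragraph{Counters and online simulations.}
In Section~\ref{sec:exact}, we prove the optimal bound $m\le k$ in two cases. The
first is the counter modulo $m$, so the hierarchy of gadgets by number of states
is strict at every level. The second is every strongly connected readable
deterministic input/output gadget, transparent or not, when the order of the
crossings must be fixed online. This is \defn{strong linearizability} \cite{GHW}.

\paragraph{Finitely many named robots.}
In Section~\ref{sec:named}, there are only $n$ robots, each with its own program.
Simulating the counter modulo $m$ by parts with at most $k<m$ states then takes
more than $\sqrt n/(5k^3)$ parts. If reading may not change any state, it takes at
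least $(n-2)/k^2$ parts, which is optimal up to a constant factor for fixed $k$
and $m$. We also extend the main theorem to deterministic named robots whose time
to get out alone is bounded independently of $n$.

\paragraph{Relation to shared memory.}
A $k$-state part can represent a memory word with $k$ values and any atomic
instructions. Our results therefore contrast with the classical positive ones:
large single-writer registers can be built from bits \cite{Lamport}, and consensus
objects or sticky bits are universal when memory may grow with the number of
processes \cite{Herlihy,Plotkin}.

The closest earlier work concerns counters. Moran, Taubenfeld, and Yadin
\cite{MTY} and Moran and Taubenfeld \cite{MT} study wait-free counting modulo $m$
with small shared objects. Brit, Moran, and Taubenfeld \cite{BMT} introduce
\emph{public} data structures, which must work for any number of processes. They
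construct public counters under a weak correctness condition and rule them out
under a stronger one. The qualitative impossibility for counters goes back to that
work, and we claim no priority for it. See also the lower bounds for linearizable
counting networks \cite{HSW}.

Other space lower bounds restrict the base objects, to historyless ones
\cite{JTT}, conditional ones \cite{FHS06}, or single-writer registers
\cite{Wei,WY}, or restrict how values are encoded \cite{SCCK}. To our knowledge,
the theorem for registers and general transparent objects, the general theorem for
strong linearizability, and the bounds in terms of $n$ are new for arbitrary base
objects. We borrow three techniques: parking robots is the covering technique of
Burns and Lynch \cite{BL}, copying anonymous robots is the cloning of Fich,
Herlihy, and Shavit \cite{FHS98}, and Theorem~\ref{thm:online} uses a valency
argument in the style of \cite{FLP,Herlihy}.

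\section{Gadget Model and Simulation}
\label{sec:model}

A \defn{gadget} has finitely many \defn{locations}, \defn{states}, and
\defn{transitions}. A transition lets a robot cross from one location to another
when the gadget is in a given state, and specifies the next state. The ordered
pair of locations is the \defn{traversal} of the transition. A \defn{system}
consists of finitely many gadgets with initial states, with some of their
locations identified. We call the gadgets of a simulating system its
\defn{parts}. Parts may be nondeterministic and may have closed traversals. The
gadget to be simulated will have a more special form.

\begin{definition}
A \defn{target} is a deterministic input/output gadget $T$ with an initial state:
its locations are divided into \defn{entrances} and \defn{exits}, and in each
state there is exactly one transition from each entrance, which leads to an exit.
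We call $T$
\begin{itemize}
\item \defn{strongly connected} if every state can be reached from every other;
\item \defn{readable} if it has an entrance \textsf{read} that never changes the
state and leads to a different exit in each state;
\item \defn{transparent} if any two state-changing transitions with the same
traversal lead to the same state.
\end{itemize}
\end{definition}

The \defn{$m$-register} has $m$ states, the entrance \textsf{read}, and for each
state $v$ a tunnel that sets the state to $v$. (It is the $m$-switch of
\cite{trains}.) It has all three properties. So does compare-and-swap on $m$
values with a read entrance. Any target whose exits reveal the old state, such as
swap or fetch-and-add, is transparent. The \defn{counter modulo $m$} has states
$0,\dots,m-1$, the entrance \textsf{read}, and one tunnel that adds $1$ modulo
$m$.

To simulate $T$, a system designates a location with a spawner for each entrance
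of $T$, and a location with a destroyer for each exit. Robots move one at a time,
in any order, and any number may share a location. A \defn{move} is one transition
of one part. A robot at an exit can only leave. A \defn{run} is a finite sequence
of spawns, moves, and departures from the initial configuration, which has no
robots. A robot is \defn{inside} from its spawn until its departure.

To strengthen the lower bounds, we let robots carry private memory of any size and
follow a common program. The \defn{status} of a robot consists of its entrance,
its location, and its memory. We use only two facts. All robots spawned at the
same entrance start with the same status. Whether a move is possible, and what it
does, depend only on the robot's status and the state of the one part it crosses.

\begin{definition}
A \defn{linearization} of a run is a list of distinct robots, containing all that
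have left and possibly some that are inside, with a transition of $T$ assigned to
each, such that:
\begin{itemize}
\item the transitions form a walk from the initial state of $T$;
\item each robot's transition starts at its entrance and, if the robot has left,
ends at its exit;
\item if one listed robot left before another was spawned, it is listed first.
\end{itemize}
\end{definition}

\begin{definition}
A system is a \defn{non-blocking simulation} of $T$, or just a \defn{simulation},
if every run has a linearization and, after every run, each robot inside can reach
an exit by moving alone. The simulation is \defn{online} if the linearizations can
be chosen so that extending a run only appends to its linearization.
\end{definition}

We will use the following consequence of the definition throughout. Suppose that
robots $\rho_1,\dots,\rho_r$ pass through one after another, each leaving before
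the next is spawned. Then every linearization of every extension of the run lists
them in this order. Moreover, any robot listed between $\rho_1$ and $\rho_r$ was
inside at some time between the spawn of $\rho_1$ and the departure of $\rho_r$.

\section{Parking Arbitrarily Many Robots}
\label{sec:parking}

In this section, we show that parked robots give us independent control over the
parts of a simulation. Fix a simulation of a strongly connected readable target
$T$, and suppose that every part has at most $k$ states.

\subsection{Recurrent States}

A \defn{vector} $z$ lists the state $z_g$ of each part $g$. We write
$z[g\mapsto a]$ for the vector obtained from $z$ by putting $g$ in state $a$.
Write $z\Rightarrow z'$ if, starting from $z$ with nobody inside, some sequence of
spawns, moves, and departures leads to $z'$, possibly leaving robots inside. The
same sequence can be performed when other robots are standing inside, so
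$\Rightarrow$ is transitive.

There are finitely many vectors. Hence we can fix a class $\Gamma$ of mutually
reachable vectors that is reachable from the initial vector and that no
$\Rightarrow$ leaves. A status is \defn{recurrent} if it occurs in a sequence as
above that starts in $\Gamma$. Let $D_g$ be the directed graph on the states of
$g$ with an edge $a\to b$ whenever a robot with a recurrent status can cross $g$
and take it from $a$ to $b$.

\begin{lemma}\label{lem:product}
\leavevmode
\begin{enumerate}
\item[(a)] From any vector in $\Gamma$, newly spawned robots can produce any finite
multiset of recurrent statuses and end at any prescribed vector in $\Gamma$,
possibly leaving further robots inside.
\item[(b)] A move made with a recurrent status from a vector in $\Gamma$ results in
a recurrent status and a vector in $\Gamma$.
\item[(c)] $\Gamma=\prod_g X_g$, where $X_g$ is a strongly connected component of
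$D_g$ that no edge leaves.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each recurrent status is produced by a sequence starting at some vector in
$\Gamma$. Go to that vector, perform the sequence until the status appears, and do
not move that robot again. We are still in $\Gamma$, so we can repeat this for
every member of the multiset and then go to the prescribed vector.

(b) Let the move be made with status $\sigma$ from $z$. By (a), newly spawned
robots can lead from $z$ back to $z$ while producing $\sigma$. Appending the move
gives a sequence that starts in $\Gamma$.

(c) Fix $z\in\Gamma$. By (b), changing one coordinate of a vector in $\Gamma$
along an edge of the corresponding $D_g$ keeps it in $\Gamma$. Conversely, every
vector in $\Gamma$ is reached from $z$ by such changes. So $\Gamma=\prod_g X_g$,
where $X_g$ is the set of states reachable from $z_g$ in $D_g$. This holds for
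every $z\in\Gamma$, so $X_g$ is strongly connected.
\end{proof}

By (c), suitable parked robots can \defn{steer} any vector in $\Gamma$ to any
other. They move each part along a simple path, using one robot per edge. The next
lemma says that we can \defn{stock} as many parked robots as we want while leaving
only a bounded number of others inside.

\begin{lemma}\label{lem:stock}
There is a constant $c$ such that, for every $z\in\Gamma$ and every finite multiset
$P$ of recurrent statuses, some run ends at $z$ with the robots of $P$ and at most
$c$ other robots inside.
\end{lemma}

\begin{proof}
Fix a run that reaches $\Gamma$, and let $c_0$ be the number of robots it leaves
inside. For each part $g$ and each edge of $D_g$ within $X_g$, choose a recurrent
status that can make that edge; let $P_0$ be the resulting multiset. Extend the run
to produce $P$ and $P_0$. Then let every other robot spawned in this extension
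leave, one at a time. This is possible because the simulation is non-blocking, and
we stay in $\Gamma$ by Lemma~\ref{lem:product}(b). Finally, steer to $z$ using
$P_0$. We can take $c=c_0+|P_0|$.
\end{proof}

We call the at most $c$ other robots the \defn{extras}.

A \defn{route} is a sequence of moves of one robot that leads from a recurrent
status to an exit, where each move is possible at some vector in $\Gamma$.

\begin{lemma}\label{lem:force}
After any run ending in $\Gamma$, a robot can be made to follow any route from its
status, moving only that robot and newly spawned ones.
\end{lemma}

\begin{proof}
Before each move of the route, use Lemma~\ref{lem:product}(a) to reach a vector at
which the move is possible.
\end{proof}

\subsection{Looking at the Value}

A \defn{reader} is a robot spawned at \textsf{read}. Readers never change the state
of $T$, but they may change the states of parts. We undo these changes using other
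readers.

A \defn{reader edge} is an edge of $D_g$ that a reader with a recurrent status can
make. A state in $X_g$ is \defn{settled} if it lies in a sink strongly connected
component of the graph of reader edges. For each $a\in X_g$, fix a path of reader
edges to a settled state $\pi(a)$, using the empty path if $a$ is settled. To
\defn{settle} a part is to follow this path using parked readers. A vector in
$\Gamma$ is settled if all its coordinates are.

For each settled vector $z$, fix one way for a new reader to pass through alone,
starting from $z$. The state of $T$ reported by its exit is the \defn{value}
$\val(z)$. During this passage, every part stays in its sink component, so parked
readers can restore $z$ afterwards. We call the passage together with the
restoration a \defn{look}. A look reports $\val(z)$ and leaves the vector
unchanged. Whenever we apply Lemma~\ref{lem:stock}, we silently stock enough
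readers for all the settling and looking that we plan to do.

\subsection{Tours}

\begin{lemma}\label{lem:tour}
Let $W$ be a nonempty closed walk of transitions of $T$, starting at state $u$.
There is an $L\ge1$ with the following property. Let $u=q_0,q_1,\dots,q_p=u$ be the
states along $L$ repetitions of $W$. Then there are settled vectors
$z^0,z^1,\dots,z^p=z^0$ and routes $R_1,\dots,R_p$ such that:
\begin{itemize}
\item $\val(z^i)=q_i$;
\item $R_i$ leads from the entrance to the exit of the $i$th transition;
\item a new robot can follow $R_i$ alone from $z^{i-1}$, and settling all parts
afterwards gives $z^i$.
\end{itemize}
\end{lemma}

\begin{proof}
For each settled vector and each entrance, fix a way for a new robot to pass
through alone. A \emph{step} consists of this passage followed by settling. For
each state of $T$, fix a path from it to $u$, empty for $u$ itself. A \emph{lap}
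from $z$ performs steps for the entrances along the path from $\val(z)$ to $u$,
and then for the entrances along $W$. Laps define a map from the finite set of
settled vectors to itself. Let $z^0$ be a periodic point, with period $L$.

Use Lemma~\ref{lem:stock} to reach $z^0$ with only readers and extras inside.
Perform the $L$ laps $c+1$ times, looking at the start and after every step. Call
a step \emph{faithful} if the value before it, its traversal, and the value after
it form a transition of $T$. If a step is not faithful, then some other robot that
changes the state of $T$ is listed between the two looks surrounding the step. This
robot must be an extra. An unfaithful step would occur $c+1$ times, and each extra
is listed at most once. So every step is faithful.

Because $T$ is deterministic, every lap therefore ends at value $u$. By
periodicity, every lap also begins at value $u$, and so it follows $W$.
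\end{proof}

In particular, every state of $T$ is the value of some settled vector.

\section{Transparent Gadgets}
\label{sec:transparent}

In this section, we prove the main theorem.

\begin{theorem}\label{thm:main}
Let $T$ be a strongly connected, readable, transparent target with $m\ge2$ states.
If $T$ has a simulation whose parts have at most $k$ states each, then $k\ge 2$ and
\[
  m\le k^2-\tfrac32k+1 .
\]
In particular, some part has more than $\sqrt m$ states.
\end{theorem}

Since $\val$ is not constant, there are at least two vectors, so $k\ge2$.

\subsection{Setup}

We first choose a closed walk $W$ of state-changing transitions that visits every
state of $T$ and enters some state $u$ exactly once. Let $S$ be a maximal proper
subset of the states that induces a strongly connected subgraph; single states
qualify. Take a shortest walk that starts in $S$, leaves $S$, and returns to $S$.
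Its interior states are distinct and lie outside $S$. Adding them to $S$ keeps it
strongly connected, so by maximality they are all the remaining states. Close up
the walk within $S$, visiting all of $S$, and let $u$ be any of the interior
states. Start $W$ at $u$.

Apply Lemma~\ref{lem:tour} to $W$. Exactly $L$ of the indices $1,\dots,p$ have
$q_i=u$. Let $Y_g=\{z^0_g,\dots,z^p_g\}$ and $B=\prod_gY_g$. All vectors in $B$
are settled. Let $H_g$ be the directed multigraph on $Y_g$ that has, for each $i$,
an \defn{arc} from $z^{i-1}_g$ to $z^i_g$ with \defn{label} $q_i$. Loops are
allowed. The arcs of $H_g$ form a closed walk. Hence $H_g$ is strongly connected,
and its arcs can be partitioned into simple cycles, each of length at most $k$.

An \defn{$i$-robot} is a robot that we have placed at some point along $R_i$ and
will move only along $R_i$. To \defn{play} the $i$th arc of $H_g$, perform in order
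the moves of $R_i$ that cross $g$, each with a different parked $i$-robot, and then
settle $g$. This takes $g$ from $z^{i-1}_g$ to $z^i_g$, whatever the states of the
other parts.

Each run below consists of a stocking phase, a sequence of plays and looks, and a
final phase in which we use Lemma~\ref{lem:force} to make every $i$-robot finish
$R_i$. The final phase has two properties.
\begin{itemize}
\item Every $i$-robot has then made the traversal of the $i$th transition. By
transparency, if a linearization has it change the state of $T$, then the new state
is $q_i$.
\item Robots spawned in the final phase cannot be listed before the last look.
\end{itemize}

\begin{definition}
Two states $a,b\in Y_g$ \defn{matter for} a state $v$ of $T$ if there is a
\defn{witness} $z\in B$ such that exactly one of $z[g\mapsto a]$ and
$z[g\mapsto b]$ has value $v$. An arc matters for $v$ if its endpoints do. A part
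matters for $v$ if one of its arcs does.
\end{definition}

If $a,b$ matter for $v$, then every walk from $a$ to $b$ in $H_g$ contains an arc
that matters for $v$, with the same witness.

\subsection{Limits on Influence}

The first bound limits how many states of $T$ one part can influence.

\begin{lemma}\label{lem:few-values}
Each part matters for at most $2k-2$ states of $T$.
\end{lemma}

\begin{proof}
The union of an in-tree and an out-tree with the same root is a strongly connected
spanning subgraph $H'$ of $H_g$ with at most $2k-2$ arcs. We claim that if $g$
matters for $v$, then $v$ is the label of an arc of $H'$.

Suppose not, and let $a,b$ matter for $v$ with witness $z$. Choose a closed walk in
$H'$ through $a$ and $b$. Reach $z[g\mapsto a]$ with just enough $i$-robots
stocked to play this walk $c+2$ times. Play it that many times, looking once at $a$
and once at $b$ each time. The looks alternate between $v$ and a state other than
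$v$. So in any linearization, $T$ enters $v$ at least $c+1$ times between the first
and last look. After the final phase, none of the $i$-robots can account for such
an entry, because none of their labels is $v$. Readers cannot either. This leaves
only the $c$ extras, a contradiction.
\end{proof}

The second bound limits how many arcs can influence $u$. One robot following $R_i$
crosses many parts, but it can account for only one entry into $u$. We arrange for
it to be useful in every part that it crosses.

\begin{lemma}\label{lem:few-arcs}
Over all parts together, at most $kL$ arcs matter for $u$.
\end{lemma}

\begin{proof}
Partition the arcs of every $H_g$ into simple cycles. Call a cycle \emph{active} if
it contains an arc that matters for $u$, and let $\nu$ be the number of active
cycles. It suffices to prove $\nu\le L$.

Let $M$ be large. For each $i$ and each move of $R_i$, create a \emph{station}
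stocked with $M$ $i$-robots that are about to make this move. A \emph{round}
handles every cycle $C$ of every $H_g$ in turn, as follows. Using separately
stocked robots, steer to a vector in $B$ in which $g$ is at a vertex of $C$. If $C$
is active, choose the other coordinates from a witness for one of its arcs. Then
play $C$ a total of $M$ times, looking after every arc.

Every arc lies in exactly one cycle. So in one round, each move of each $R_i$ is
made exactly $M$ times. We have it made by the $M$ robots that were at its station
when the round began. Thus every $i$-robot advances by one move. At the end of the
round, those that have completed $R_i$ leave, and we spawn $M$ new robots at the
first station of each $R_i$. Every station again holds $M$ robots.

Perform $M$ rounds and then the final phase. In each round, the looks on an active
cycle show at least $M-1$ entries into $u$. So $T$ enters $u$ at least
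$\nu M(M-1)$ times between the first and last look. The robots that can account for
these entries are:
\begin{itemize}
\item the $i$-robots with $q_i=u$ that were spawned during the rounds, at most
$LM^2$ in all;
\item the $i$-robots stocked at the start, $O(M)$ in all;
\item the robots stocked for steering, $O(1)$ per round;
\item the $c$ extras.
\end{itemize}
The implied constants do not depend on $M$. Hence $\nu M(M-1)\le LM^2+O(M)$, and
letting $M$ grow gives $\nu\le L$.
\end{proof}

\subsection{Separating Two Values}

\begin{lemma}\label{lem:separate}
If $z,z'\in B$ have values $u$ and $v\ne u$, then for some part $g$, the states
$z_g,z'_g$ matter for both $u$ and $v$.
\end{lemma}

\begin{proof}
Suppose not. Define $y\in B$ by $y_g=z_g$ if $z_g,z'_g$ matter for $u$, and
$y_g=z'_g$ otherwise. We can turn $z$ into $y$ one coordinate at a time, by changes
that do not matter for $u$. So $\val(y)=u$. We can turn $z'$ into $y$ by changes
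that matter for $u$, and hence not for $v$. So $\val(y)=v$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one of the $L$ repetitions of $W$, running from $z^j$ to $z^{j'}$. Both of
these vectors have value $u$. For each state $v\neq u$, choose $i$ with $j<i<j'$
and $\val(z^i)=v$.

Apply Lemma~\ref{lem:separate} to $z^j$ and $z^i$. It gives a part that matters for
$v$ and has an arc with index in $(j,i]$ that matters for $u$. Applying it to
$z^{j'}$ and $z^i$ gives such an arc with index in $(i,j']$. So $v$ selects two
different arcs of this repetition that matter for $u$, each in a part that matters
for $v$.

A part containing a selected arc matters for $u$, so by Lemma~\ref{lem:few-values}
it matters for at most $2k-3$ other states. Hence each arc is selected at most
$2k-3$ times, and this repetition has at least $2(m-1)/(2k-3)$ arcs that matter for
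$u$. Summing over the $L$ repetitions and applying Lemma~\ref{lem:few-arcs} gives
$2(m-1)\le k(2k-3)$.
\end{proof}

\begin{corollary}\label{cor:universal}
For $k\ge2$, no system of gadgets with at most $k$ states simulates the
$k^2$-register, and no system of 2-state gadgets simulates the $3$-register. In
particular, no finite set of gadgets simulates every target.
\end{corollary}

Taking $k=2^w$ gives the statement about $2w$-bit registers in the abstract.

\section{Exact Bounds}
\label{sec:exact}

In this section, we give two settings in which some part must have at least as many
states as the target. This is optimal, because every target simulates itself
online.

\subsection{Counters}

\begin{theorem}\label{thm:counter}
Every simulation of the counter modulo $m$ has a part with at least $m$ states.
\end{theorem}

\begin{proof}
Assume $m\ge2$, and let every part have at most $k$ states. The settled vectors
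form a product set on which $\val$ is not constant. So there are a settled vector
$z$ and a part $g$ such that $\val(z[g\mapsto a])$ is not constant over settled
$a$. Give each $a\in X_g$ the \emph{color} $\val(z[g\mapsto\pi(a)])$, and let $k_v$
be the number of states of color $v$.

A \emph{hop} from a settled state of color $v$ follows a shortest path in $D_g$ to
a state of another color, and then settles $g$. The path has at most $k_v$ edges. A
hop is \emph{descending} if the color decreases as an integer. Starting from $z$,
perform hops until $r$ of them have been descending, looking at the start and after
every hop.

Cut this sequence after each descending hop. Within each of the $r$ blocks, the
hops start from distinct colors, so their paths have at most $\sum_vk_v\le k$ edges
in total. We therefore need to stock at most $rk$ robots that are not readers.
During each descending hop, the counter must pass from $m-1$ to $0$. So more than
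$(r-1)m$ increments are listed between the first and last look. Hence
$(r-1)m<rk+c$ for every $r$, which gives $m\le k$.
\end{proof}

\subsection{Online Simulations}

\begin{theorem}\label{thm:online}
Every online simulation of a strongly connected readable target with $m$ states has
a part with at least $m$ states.
\end{theorem}

\begin{proof}
Assume $m\ge2$. Call a recurrent reader status \emph{undecided} if routes from it
lead to at least two different exits. After a run ending in $\Gamma$, a reader with
an undecided status is not listed in the chosen linearization. Indeed, by
Lemma~\ref{lem:force} the run can be extended so that the reader takes either exit,
whereas the transition of a listed robot can no longer change.

For each state $q$, choose a settled vector of value $q$ and consider the passage
that defines its value. The first status on this passage is undecided, and the last
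is not. Let $\sigma_q$ be the last undecided one. Suppose that the next move
crosses part $g_q$ in state $a_q$. The state $a_q$ is settled, and after this move
the reader can only report $q$.

We claim that any two states $q\ne q'$ have $g_q=g_{q'}$ and $a_q\neq a_{q'}$,
which proves the theorem. Otherwise, some settled vector $z$ has $z_{g_q}=a_q$ and
$z_{g_{q'}}=a_{q'}$. Reach $z$ with $c+1$ robots of status $\sigma_q$ and $c+1$ of
status $\sigma_{q'}$ stocked. Take them alternately. Each makes the move above and
then leaves alone, after which other readers restore $z$.

Each of these readers is unlisted before its move and listed once it has left. So
they are appended to the linearization in order, reporting $q,q',q,q',\dots$. A
robot that changes the state of $T$ must be appended between every two consecutive
ones. Robots that left earlier are already listed, so only the $c$ extras are
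available for the $2c+1$ gaps, a contradiction.
\end{proof}

\section{Finitely Many Named Robots}
\label{sec:named}

In this section, we show that a bound $n$ on the number of robots removes the
obstruction only at a cost that grows with $n$, even when the robots have names.

\subsection{Model}

There are now $n$ robots. Each has its own program and its own private memory,
which it keeps between visits. A robot that is not inside is \defn{idle}, and may
enter at any entrance. A linearization lists visits instead of robots. The
definition of a simulation is otherwise unchanged. This is the usual asynchronous
shared-memory model. Readers are \defn{invisible} if they never change the state of
a part.

\subsection{Counters}

\begin{theorem}\label{thm:named}
Let $2\le k<m$. A simulation of the counter modulo $m$ for $n$ named robots that
uses $s\ge1$ parts, each with at most $k$ states, has
\[
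  s>\frac{\sqrt n}{5k^3}.
\]
If its readers are invisible, then $s\ge(n-2)/(k(k-1))$.
\end{theorem}

We can no longer copy robots. Instead, we intercept them before they make a change
for which we have no stock.

\paragraph{Parking lots.}
A \defn{change} is a triple $(g,a,b)$ with $a\ne b$, meaning that part $g$ goes
from state $a$ to state $b$. There are at most $E=sk(k-1)$ changes. Let $N=6k^2E$.
Each change has an \defn{increment lot} and a \defn{read lot}, where we park
incrementers and readers that are about to make this change. An increment lot is
\defn{open} exactly when it is occupied. A read lot opens permanently once $N$
robots have been parked in it. A change is open if either of its lots is.

To \defn{send} a robot, let it move alone toward an exit, but park it if it is
about to make a change whose lot for its entrance is closed. A parked robot can
make its change whenever $g$ is in state $a$. We only use robots from open lots in
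this way. A robot that is inside but not in a lot is a \defn{stray}. Every change
that actually happens will be open when it happens.

To \defn{poll}, send readers from a pool of $NE+1$ idle robots, one after another,
until one gets through and reports a value. At most $NE$ of them can be parked
first. In this section, to \defn{settle} means to use parked readers to move each
part along a fixed simple path into a sink strongly connected component of the
graph of changes with open read lots. We write $\pi$ for the resulting map on
states and vectors.

\begin{proof}[Proof of Theorem~\ref{thm:named}]
We describe a round that can be played whenever enough robots are available, and
then show that fewer than $2k^2E$ rounds can be played.

A round begins with no strays. Poll, obtaining a value $v$, and let $z^0$ be the
vector afterwards. Reserve an idle robot $\iota$ and two disjoint pools, numbered
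$0$ and $1$. If we sent $\iota$ to increment, it would take $t$ steps through
vectors $z^1,\dots,z^t$, where entering and leaving count as steps. For
$0\le j\le t$, \emph{experiment $j$} lets $\iota$ take $j$ steps, settles, and
polls with pool $j\bmod2$. Let $v_j$ be the value it would report. We act according
to the first case that applies.

\emph{Case 1: $\iota$ would be parked, or some experiment would open a lot.}
Carry this out, so that a lot opens.

\emph{Case 2: $v_0\ne v$, or $v_t\not\equiv v+1\pmod m$.}
Carry out that experiment. Some incrementer other than $\iota$ must be listed
between the two polls.

If neither case applies, let $j\ge1$ be least with $v_j\ne v$, so that $v_{j-1}=v$.
Choose a part $g$ such that $z^{j-1}$ and $z^j$ agree outside $g$. Let
$a=\pi(z^{j-1}_g)$ and $b=\pi(z^j_g)$.

\emph{Case 3: no path of open changes leads from $b$ to $a$.}
Let $\iota$ take $j$ steps, and settle. Consider the set of states of $g$ that are
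reachable from its current state by open changes. This set shrinks, because it
contained $a$ at $z^0$ and no longer does.

\emph{Case 4: there is such a path.}
Carry out experiment $j$. Its poll makes only changes whose read lots were already
open, so parked readers can restore the vector $\pi(z^j)$. Move $g$ from $b$ to $a$
using at most $k-1$ parked robots. The vector is now $\pi(z^{j-1})$, and the other
pool is untouched. So that pool can repeat the poll of experiment $j-1$ move for
move, with the same robots parked in the same lots. The three polls of this round
report $v$, $v_j$, and $v$. Hence at least $m$ increments are listed between the
first and the last.

In every case, we end the round by sending all strays.

Suppose that Case $i$ occurs $r_i$ times. At most $E$ incrementers are parked at
once, and they are taken from lots only in Case 4. So incrementers are parked at
most $E+(k-1)r_4$ times in total. Fix a linearization of the whole run. The
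increments found in Cases 2 and 4 are distinct. Each of them, except possibly that
of $\iota$ in Case 4, was parked when its round began. Therefore
\[
  r_2+mr_4\le E+(k-1)r_4+r_4 .
\]
Since $m>k$, this gives $r_2+r_4\le E$.

It follows that lots open at most $(k+1)E$ times: at most $E$ times for read lots
and $kE$ times for increment lots. So $r_1\le(k+1)E$. The reachable set of a part,
as in Case 3, initially has size $1$. It grows only when a lot of that part opens,
and then by at most $k-1$. So $r_3\le(k-1)(k+1)E$. In total, there are at most
$(k^2+k+1)E<2k^2E$ rounds.

It remains to see how many robots suffice for $2k^2E$ rounds. A round takes at most
three robots from each read lot, so no open read lot runs out. A read lot receives
fewer than $2N$ robots, allowing for the repeated poll in Case 4. So at most
$E+2NE$ robots are parked. We also need $\iota$ and two pools. Thus
$4NE+E+3\le25k^2E^2$ robots would suffice. We conclude that $n<25k^2E^2<25k^6s^2$.

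If readers are invisible, the read lots stay empty and each pool needs only one
robot. Then $E+3$ robots would suffice, so $n\le E+2$.
\end{proof}

For fixed $k$ and $m$, the second bound is tight up to a constant factor. We use
the standard double scan \cite{snapshot}.

\begin{theorem}
For $n$ named robots, the counter modulo $m$ has a simulation with invisible
readers whose parts are $nm$ copies of the $2$-register.
\end{theorem}

\begin{proof}
Each robot owns $m$ bits, initially $0$. Its successive increments flip these bits
in cyclic order, using one write each. The bits determine the robot's number of
increments modulo $m$. A reader scans all $nm$ bits repeatedly until two
consecutive scans agree, and reports the sum of the counts they encode, or an
arbitrary value if some block of bits encodes no count. A reader moving alone
finishes.

List each increment at the instant of its write. If no bit is flipped between its
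last two readings, then the reader reports the value of the counter at the instant
between its last two scans. Otherwise, some bit was flipped at least twice. Its
owner then made more than $m$ increments while the reader was inside, so the
counter took every value during that time. In both cases, list the reader at an
instant when the counter had the value it reports.
\end{proof}

\subsection{Transparent Gadgets}

Call a simulation \defn{deterministic} if the status of a robot determines which
part it tries next, and the state of that part determines the move, if there is
one.

\begin{theorem}
Let $k\ge2$, let $T$ be as in Theorem~\ref{thm:main} with $m\ge k^2$, and fix $s$
and $t$. For all sufficiently large $n$, there is no deterministic simulation of
$T$ for $n$ named robots that uses $s$ parts with at most $k$ states and in which a
robot moving alone always reaches an exit within $t$ moves.
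\end{theorem}

\begin{proof}
Suppose that such simulations exist for infinitely many $n$. Number the parts and
their states so that all the simulations have the same initial vector. A robot's
first visit is described by a tuple of decision trees, one for each entrance. An
inner node names a part and, for each state, either forbids the move or gives the
new state and a child. A leaf names an exit.

There are finitely many truncations of such tuples to any depth $d$. Call a
truncation \emph{popular} if, for every $r$, one of the simulations has $r$ robots
with this truncation. Every depth has a popular truncation, and truncating a
popular one keeps it popular. By K\H{o}nig's lemma, there is a tuple of possibly
infinite trees all of whose truncations are popular.

Let anonymous robots follow these trees. Any run, extended by up to $t$ moves of
one robot, is also a run of one of the given simulations, with each anonymous robot
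played by a different named one. So the anonymous robots form a simulation of $T$,
contradicting Theorem~\ref{thm:main}.
\end{proof}

\section{Open Problems}

For the $m$-register, the number of states needed in the largest part lies between
$\sqrt m$ and $m$. Is it exactly $m$, as it is for the counter and for online
simulations? The first open case is whether 3-state gadgets can simulate the
$4$-register.

Theorem~\ref{thm:main} assumes transparency and readability, and we do not know
whether either is necessary. Natural test cases are a readable counter that moves
up and down within $\{0,\dots,m-1\}$, and a switch that sends successive robots to
$m$ exits in rotation and has no read entrance.

For $n$ named robots and fixed $k<m$, the counter needs between $\Omega(\sqrt n)$
and $O(n)$ parts. Can readers that change states really save space? For registers,
we have no explicit rate of growth in $n$.

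Finally, our results concern simulation. They do not determine the complexity of
asynchronous or 2-player motion planning with spawners. They do show that a
classification of those problems cannot proceed by non-blocking simulation of all
gadgets from one universal gadget. What should take its place?

\end{document}
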